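\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{A Short Proof of the Improved Delay Bound for a Rate-Latency FIFO Element with Known Transmission Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Network calculus bounds the delay at a FIFO system by means of an arrival curve and a service curve. Suppose that the service curve is rate-latency with rate $R$, the input is packetized, and packets are sent without pre-emption at a rate $c\geq R$. Mohammadpour, Stai and Le Boudec showed that the classical bound can then be lowered by $l(1/R-1/c)$ for a packet of length $l$. Their proof translates both curve constraints into statements about packet indices. We prove the same theorem, for every arrival curve, without this translation: we subtract the two inequalities that define the curves and count the bits of one packet. We also verify directly that the bound, when finite, cannot be lowered for a concave arrival curve that allows a burst of one maximum-length packet.
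\end{abstract}

\section{Introduction}\label{sec:intro}

A time-sensitive network must guarantee a deadline for every packet, and network calculus \cite{LBT,Chang} is the usual tool for certifying such guarantees. The traffic that enters a FIFO element is described by an arrival curve $\alpha$, which limits the amount of data in a time window of given duration. The element is described by a service curve, most often the rate-latency function $\beta(t)=\max(0,R(t-T))$. The classical result \cite[Section 1.4]{LBT} is that no delay exceeds
\begin{equation}\label{eq:Delta}
\Delta=T+\sup_{t\geq 0}\left\{\frac{\alpha(t)}{R}-t\right\}.
\end{equation}

When several queues share a link, the guaranteed rate $R$ is only a fraction of the line rate $c$. Mohammadpour, Stai and Le Boudec \cite[Theorem 1]{MSL19} used this gap to lower the bound by $l(1/R-1/c)$ for a packet of length $l$. Their proof works with sums of lengths of consecutive packets and relies on four auxiliary results. A first lemma restates the service curve in terms of such sums. A property of pseudo-inverses \cite{Liebeherr} solves the resulting inequality for time. The max-plus representation theorem of \cite{LB18} restates the arrival curve in the same terms, at the price of replacing $\alpha$ by its right-limit. A second lemma then removes the right-limit.

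Later work has widened the scope of the bound. The same authors treat general service curves and other traffic constraints in \cite{MSL23}, again through a max-plus representation of the input. Jiang revisits such bounds with max-plus server models \cite{Jiang24}, and gives a per-packet bound in terms of the pseudo-inverses of general arrival and service curves \cite{Jiang26a}.\footnote{We did not have access to the proofs in \cite{Jiang24,Jiang26a}. We take the bound of \cite{Jiang26a} from its restatement in \cite[Proposition 3(iii)]{Jiang26b}, and rederive it in the remark of Section~\ref{sec:delay}.}

In this paper, we prove the theorem of \cite{MSL19} from the definitions, under its original assumptions and with none of the four auxiliary results. The point is that the improvement comes from a fact about bits, which involves neither packets nor the line rate:
\begin{quote}
\emph{Of the bits that arrived before time $u$, at most $Rx$ are still in the system $x$ time units ahead of the classical deadline $u+\Delta$.}
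\end{quote}
A packet that has not started transmission still has all of its $l$ bits in the system. It must therefore start at least $l/R$ time units ahead of its classical deadline, after which it needs only $l/c$ time units to leave.

The fact about bits is obtained by the textbook calculation for the backlog bound \cite[Section 1.4]{LBT}, with input and output read at two different times. This device is standard, for example in stochastic network calculus \cite{JiangLiu}. The idea of examining the system at the start of a transmission is taken from \cite{MSL19}. Our contribution is the observation that these two ingredients suffice. We also give a self-contained verification of the tightness example of \cite{MSL19} for concave arrival curves, and identify a condition that is needed there for exact equality.

\section{System Model}\label{sec:sys}

We use the model of \cite{MSL19}. Packets are numbered $1,2,\dots$ in their order of arrival. Packet $n$ has length $l_n$, with $0<l_n\leq L_{\max}$. The input is packetized: packet $n$ arrives in one piece at time $A_n\geq 0$. Its transmission begins at a time $Q_n\geq A_n$ and proceeds without interruption at rate $c$, so that it ends at $D_n=Q_n+l_n/c$. The system is FIFO: packets are transmitted one at a time, in the order of their numbers. The response time of packet $n$ is $D_n-A_n$.

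Let $I(t)$ and $O(t)$ count the bits that arrive and the bits that are transmitted, respectively, during $[0,t)$. A wide-sense increasing function $\alpha$ is an arrival curve for the input if
\begin{equation}\label{eq:arr}
I(u)-I(s)\leq\alpha(u-s)\quad\text{whenever } 0\leq s\leq u.
\end{equation}
A nonnegative, wide-sense increasing function $\beta$ is a service curve for the system if, for every $t\geq 0$,
\begin{equation}\label{eq:serv}
O(t)-I(s)\geq\beta(t-s)\quad\text{for some } s\in[0,t].
\end{equation}
Unless stated otherwise, $\beta(t)=\max(0,R(t-T))$, with $0<R\leq c$ and $T\geq 0$.

\section{Improved Delay Bound}\label{sec:delay}

This section contains the complete proof of the bound. The arrival curve need not be concave, continuous or sub-additive.

\begin{theorem}\label{thm:bound}
(Response time bound of \cite{MSL19})
Let a FIFO system as in Section~\ref{sec:sys} have a rate-latency service curve with parameters $(R,T)$, a transmission rate $c\geq R$, and a packetized input with arrival curve $\alpha$. Then every packet of length $l$ has a response time of at most
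\begin{equation}\label{eq:bound}
\Delta_l=\Delta-l\left(\frac1R-\frac1c\right),
\end{equation}
with $\Delta$ as in Eq.~\eqref{eq:Delta}.
\end{theorem}

\begin{proof}
We may assume that $\Delta$ is finite. Let packet $n$ have length $l$, and take any $u>A_n$. Then $I(u)$ counts all of packets $1,\dots,n$, whereas, by the FIFO property, $O(Q_n)$ counts only packets $1,\dots,n-1$. Hence
\begin{equation}\label{eq:count}
I(u)-O(Q_n)\geq l>0.
\end{equation}
Lemma~\ref{lem:bits} below, with $t=Q_n$, gives $l\leq R(u+\Delta-Q_n)$. Letting $u$ decrease to $A_n$, we get $Q_n-A_n\leq\Delta-l/R$. Adding the transmission time $l/c$ gives Eq.~\eqref{eq:bound}.
\end{proof}

\begin{lemma}\label{lem:bits}
Let $I$ be wide-sense increasing, let Eqs.~\eqref{eq:arr} and \eqref{eq:serv} hold with the rate-latency curve $\beta$, and let $\Delta$ be finite. For all $t,u\geq 0$ such that $I(u)>O(t)$,
\begin{equation}\label{eq:bits}
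I(u)-O(t)\leq R(u+\Delta-t).
\end{equation}
\end{lemma}

\begin{proof}
Take $s$ as in Eq.~\eqref{eq:serv}. Since $I(s)\leq O(t)<I(u)$, we have $s<u$. By Eqs.~\eqref{eq:arr} and \eqref{eq:serv} and the definitions of $\Delta$ and $\beta$,
\begin{align*}
I(u)-I(s)&\leq\alpha(u-s)\leq R(u-s-T+\Delta),\\
O(t)-I(s)&\geq\beta(t-s)\geq R(t-s-T).
\end{align*}
Subtract the second line from the first.
\end{proof}

This completes the proof of Theorem~\ref{thm:bound}. The time $s$ cancels in the subtraction, so we never have to find out which packets arrive near it. The only limit is taken after $\alpha$ has been eliminated, so the jumps of $\alpha$ play no role.

\begin{remark}
The argument is no longer for an arbitrary service curve $\beta$. Take $s$ from Eq.~\eqref{eq:serv} with $t=Q_n$. For every $u>A_n$, Eq.~\eqref{eq:count} gives $s<u$ as before, and subtracting Eq.~\eqref{eq:serv} from Eq.~\eqref{eq:arr} gives
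\begin{equation}\label{eq:general}
l\leq\alpha(u-s)-\beta(Q_n-s).
\end{equation}
Define $\beta^{\uparrow}(y)=\sup\{t\geq0:\beta(t)\leq y\}$ and $\alpha^{\downarrow}(y)=\inf\{t\geq0:\alpha(t)\geq y\}$. For $y=\beta(Q_n-s)$, we have $Q_n-s\leq\beta^{\uparrow}(y)$ and $u-s\geq\alpha^{\downarrow}(y+l)$. Letting $u$ decrease to $A_n$, we obtain
\[
Q_n-A_n\leq\beta^{\uparrow}(y)-\alpha^{\downarrow}(y+l).
\]
If the service curve refers instead to an output that counts a packet only when its last bit has left, as in \cite{Jiang26b}, the same lines hold with $D_n$ in place of $Q_n$. The supremum over $y\geq0$ is then the bound of Jiang \cite{Jiang26a}.
\end{remark}

\textbf{Case Study:} Consider a token bucket with burst $b$ and rate $r\leq R$, for which $\Delta=T+b/R$. By Lemma~\ref{lem:bits}, at most $\max(0,\,b+RT-Rw)$ of the bits that arrived before time $u$ remain at time $u+w$. At $w=0$, this is the classical backlog bound $b+RT$. It reaches $0$ at $w=\Delta$, which is the classical delay bound. In between, it crosses the level $l$ at $w=T+(b-l)/R$, which is the bound on $Q_n-A_n$ in the proof of Theorem~\ref{thm:bound}. The three bounds are thus three points of one straight line.

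\section{Tightness of the Improved Delay Bound}\label{sec:tight}

We now show that tightness can also be checked from the definitions. Up to the choice of packet lengths, the trace is that of \cite[Theorem 2]{MSL19}; we verify it without the theorem on shapers and packetizers that is invoked there. We write $\alpha^+$ for the right-limit of $\alpha$.

\begin{theorem}\label{thm:tight}
Fix $c\geq R>0$, $T\geq0$ and $0<l\leq L_{\max}$. Let $\alpha$ be a concave arrival curve with $\alpha^+(0)\geq L_{\max}$ and $\Delta<\infty$. Over all systems and traces as in Section~\ref{sec:sys}, the supremum of the response time of a packet of length $l$ is $\Delta_l$. It is attained if and only if $\alpha^+(t)-Rt$ has a maximum on $[0,\infty)$.
\end{theorem}

\begin{proof}
Put $a=\alpha^+$. This function is concave, continuous and wide-sense increasing, and it equals $\alpha$ on $(0,\infty)$. Since also $\alpha(0)\leq a(0)$, the supremum of $a(t)-Rt$ is $R(\Delta-T)$. Fix any $\tau\geq0$ with $a(\tau)-R\tau\geq a(0)$. By concavity,
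\begin{equation}\label{eq:chord}
Rt\leq a(t)-a(0)\quad\text{for }0\leq t\leq\tau.
\end{equation}

\textbf{Step 1.} We define a trace. Since $a(\tau)\geq l$, we can cut $a(\tau)$ bits into $n$ packets of length at most $l$, with $l_n=l$. Let $S_k=l_1+\dots+l_k$, with $S_0=0$, and set
\[
A_k=\min\{t\geq0:a(t)\geq S_k\},\qquad Q_k=T+\frac{S_{k-1}}{R}.
\]
Then $A_1\leq\dots\leq A_n\leq\tau$, and
\begin{equation}\label{eq:sandwich}
a(A_k)-a(0)\leq S_{k-1},\qquad S_k\leq a(A_k).
\end{equation}
The first inequality is trivial if $A_k=0$. Otherwise it holds because $a(A_k)=S_k$, by continuity, and $l_k\leq a(0)$.

\textbf{Step 2.} We check that the trace fits the model.

(a) Eqs.~\eqref{eq:chord} and \eqref{eq:sandwich} give $RA_k\leq S_{k-1}$, hence $A_k\leq Q_k$. Transmissions are in order and do not overlap, because $Q_{k+1}-Q_k=l_k/R\geq l_k/c$.

(b) If the packets that arrive in $[s,u)$ are $j,\dots,k$, then Eq.~\eqref{eq:sandwich} and concavity give
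\begin{align*}
S_k-S_{j-1}&\leq a(A_k)-a(A_j)+a(0)\\
&\leq a(A_k-A_j)\leq\alpha(u-s).
\end{align*}
This proves Eq.~\eqref{eq:arr}.

(c) Packet $k$ starts when $\beta$ has the value $S_{k-1}$, and it is sent at rate $c\geq R$. Hence $O(t)\geq\min(\beta(t),S_n)$ for all $t$. Thus Eq.~\eqref{eq:serv} holds with $s=0$ if $\beta(t)\leq S_n$, and with $s=t$ otherwise.

\textbf{Step 3.} We evaluate the response time. As $A_n\leq\tau$,
\[
D_n-A_n\geq T+\frac{a(\tau)-R\tau}{R}-\frac lR+\frac lc.
\]
The supremum of the right-hand side over the allowed values of $\tau$ is $\Delta_l$, and it is reached if $\tau$ maximizes $a(t)-Rt$. By Theorem~\ref{thm:bound}, no response time is larger.

Conversely, suppose that in some trace a packet $n$ of length $l$ has response time $\Delta_l$, i.e., $Q_n=A_n+\Delta-l/R$. Let $u$ decrease to $A_n$ in Eq.~\eqref{eq:general}, and put $x=A_n-s\geq0$. Then
\[
a(x)\geq l+R(Q_n-s-T)=Rx+R(\Delta-T),
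\]
so $x$ maximizes $a(t)-Rt$.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{MSL19}, exact equality is asserted without the condition that a maximum exists. The condition holds whenever $\alpha$ is a minimum of finitely many token buckets and $\Delta<\infty$. It fails, for example, if $\alpha(t)=Rt+L_{\max}(2-e^{-t})$ for $t>0$; the bound is then approached but not reached. This does not affect Theorem~\ref{thm:bound}.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We gave a direct proof of the delay bound of \cite{MSL19} for a FIFO element with packetized input, a rate-latency service curve and non-preemptive transmission at a known rate. One subtraction shows that the data still to be sent is at most $R$ times the time left until its classical deadline. Packets enter only at the end, through the fact that a packet is entirely unsent when its transmission begins.

\begin{thebibliography}{10}

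\bibitem{LBT}
J.-Y. Le~Boudec and P.~Thiran, \emph{Network Calculus: A Theory of Deterministic Queuing Systems for the Internet}, LNCS vol.~2050. Springer, 2001.

\bibitem{Chang}
C.-S. Chang, \emph{Performance Guarantees in Communication Networks}. Springer, 2000.

\bibitem{MSL19}
E.~Mohammadpour, E.~Stai, and J.-Y. Le~Boudec, ``Improved delay bound for a service curve element with known transmission rate,'' arXiv:1905.04956, 2019.

\bibitem{Liebeherr}
J.~Liebeherr, ``Duality of the max-plus and min-plus network calculus,'' \emph{Foundations and Trends in Networking}, vol.~11, pp.~139--282, 2017.

\bibitem{LB18}
J.-Y. Le~Boudec, ``A theory of traffic regulators for deterministic networks with application to interleaved regulators,'' \emph{IEEE/ACM Trans. on Networking}, vol.~26, no.~6, pp.~2721--2733, 2018.

\bibitem{MSL23}
E.~Mohammadpour, E.~Stai, and J.-Y. Le~Boudec, ``Improved network-calculus nodal delay-bounds in time-sensitive networks,'' \emph{IEEE/ACM Trans. on Networking}, 2023. Preprint: arXiv:2204.10906.

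\bibitem{Jiang24}
Y.~Jiang, ``Network calculus bounds for time-sensitive networks: A revisit,'' arXiv:2403.13656, 2024.

\bibitem{Jiang26a}
Y.~Jiang, ``Beyond virtual delay: Improving packet delay bound in network calculus,'' arXiv:2606.13631, 2026.

\bibitem{Jiang26b}
Y.~Jiang, ``On traffic characterization in time-sensitive networking and deterministic networking,'' arXiv:2611.22744, 2026.

\bibitem{JiangLiu}
Y.~Jiang and Y.~Liu, \emph{Stochastic Network Calculus}. Springer, 2008.

\end{thebibliography}

\end{document}
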